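# Combinatorial semi-bandit with locally private feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the locally private combinatorial semi-bandit, an algorithm pulls up to $m$ of $d$ arms at each stage and sees their outcomes only through an $\varepsilon$-private message. For rewards that are Lipschitz in the $\ell_1$ norm, Chen et al. (2020) placed the optimal regret between $\frac{dm\log T}{\varepsilon^2\Delta}$ and $\frac{dm^2\log T}{\varepsilon^2\Delta}$, and conjectured that the larger rate is correct. We disprove the conjecture. For $\varepsilon\le1$ the optimal regret is of order $\frac{dm(\log T+m)}{\varepsilon^2\Delta}$, and we also find its order for all larger $\varepsilon$. The upper bound applies the known-covariance approach of Degenne and Perchet to a covariance that the algorithm creates through its queries. The optimal $\log T$ term can be reached with an approximation oracle. We also determine the minimax regret up to a constant factor.

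## 1 Introduction and setting

In a stochastic combinatorial semi-bandit, an algorithm repeatedly selects a set of arms and learns from the outcome of each selected arm [6, 12]. The arms may be the items shown to a user, and the outcomes are then personal data. Local differential privacy requires each user to randomize these data before sending them. A single privacy budget must cover all the selected arms, and we ask how the resulting loss grows with their number.

Formally, there are $d$ arms and a known family $\mathcal A$ of actions, which are non-empty subsets of $[d]$ of size at most $m$. The outcome vectors $X_t\in[0,1]^d$ are i.i.d. with unknown mean $\mu$, and their coordinates may be arbitrarily dependent. The expected reward of action $A$ is $r(A,\mu)$, where $r$ is known and
$$|r(A,\mu)-r(A,\mu')|\le B\sum_{i\in A}|\mu^{(i)}-\mu'^{(i)}|\qquad\text{for all }\mu,\mu'\in[0,1]^d. \tag{1}$$
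A problem is *linear* if $r(A,\mu)=\sum_{i\in A}\mu^{(i)}$, in which case $B=1$.

At stage $t$ the algorithm uses the past messages and its own randomness to choose an action $A_t$ and a channel $Q_t$. It receives one message drawn from $Q_t(\cdot\mid (X_t^{(i)})_{i\in A_t})$. The algorithm is *$\varepsilon$-private* if $Q_t(E\mid x)\le e^\varepsilon Q_t(E\mid x')$ for all stages, all events $E$ and all inputs $x,x'$.

Let $A^*$ be an optimal action. The gap of $A$ is $\Delta_A=r(A^*,\mu)-r(A,\mu)$, and the regret is $R_T=\sum_{t\le T}\Delta_t$ with $\Delta_t=\Delta_{A_t}$. We write $\Delta_{\max}$ for the largest gap. We write $\Delta_{i,\min}$ for the smallest positive gap of an action containing $i$, with value $+\infty$ if there is none.

Take $B=1$ and suppose that the positive gaps are at least $\Delta$. Without privacy, the optimal regret is of order $dm\log T/\Delta$ [12, 16]. The private problem was introduced by Chen et al. [5]. They solved it for rewards that are Lipschitz in the $\ell_\infty$ norm. Under (1), for small $\varepsilon$, they proved a lower bound of order $dm\log T/(\varepsilon^2\Delta)$ and an upper bound $m$ times larger. They conjectured that this extra factor is unavoidable. To our knowledge the question has remained open, even for linear problems.

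Our starting point is the work of Degenne and Perchet [7]. They showed that a known noise covariance permits one confidence bound for a whole action, which saves nearly a factor $m$ when the covariance is diagonal. In our problem the covariance of the outcomes is unknown, but the algorithm controls that of the messages. Suppose it asks about one uniformly chosen arm of an action of size $m$. For $\varepsilon\le 1$, the resulting unbiased estimate of the $m$ means has covariance at most of order $(m/\varepsilon^2)I$, however the outcomes are correlated. This suggests that the factor $m$ lost in variance is recovered through decorrelation. We prove that it is recovered in the coefficient of $\log T$, and that it survives in a term independent of $T$.

We use the notations $x_+=\max(x,0)$, $x\vee y=\max(x,y)$ and
$$\bar\varepsilon=\min(\varepsilon,1),\qquad \kappa=\min(\varepsilon^2,\varepsilon,m).$$
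The number $\kappa$ bounds the information in one message (Appendix A). It satisfies $\bar\varepsilon^2\le\kappa\le m\bar\varepsilon^2$.

## 2 Lower bound

We begin with the limits that apply to every private algorithm. They hold at a finite horizon, even if the algorithm knows $T$ and $\Delta$.

**Theorem 1.** *There is a universal constant $c>0$ such that the following holds for all $d\ge3m$ and $\varepsilon>0$.*

*(a) There is an action set on which, for every $T$, every $\varepsilon$-private algorithm has, on some linear problem,*
$$\mathbb E R_T\ge\frac1{128}\min\Big\{mT,\ m\sqrt{dT/\kappa}\Big\}.$$

*(b) Let $0<\Delta\le cm$, $T_0=dm^2/(\kappa\Delta^2)$ and $T\ge T_0^2$. There is an action set on which every $\varepsilon$-private algorithm has, on some linear problem whose positive gaps are all at least $\Delta$,*
$$\mathbb E R_T\ge c\,\frac{dm}{\Delta}\Big(\frac{\log T}{\bar\varepsilon^2}+\frac m\kappa\Big).$$

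The $\log T$ term comes from the parallel paths problem of [5, 7, 12]. Part (a) uses $m$ separate searches for a good arm, which must share the information in each message.

These searches do not directly give the second term of (b), because their smallest gap is $m$ times smaller than their typical gap. We therefore restrict the actions to a random code, and show that no algorithm can exploit its knowledge of the code. The constant $c$ produced by this argument is very small. The proofs are in Appendix B.1.

## 3 RR-UCB algorithm and analysis

The algorithm asks each user about a few arms only, so that few of its estimates depend on any one user. Its exploration term is a confidence bound for the whole action that takes advantage of this.

### 3.1 Randomized response and the RR-UCB algorithm

Set
$$k=\min(m,\lfloor\varepsilon\rfloor\vee1),\qquad \rho=\tanh\frac{\varepsilon}{2k},\qquad\sigma=\frac1{2\rho}.$$
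We have $\varepsilon/k\ge\bar\varepsilon$, so $\rho\ge\bar\varepsilon\tanh(1/2)$ by concavity. Also $k\bar\varepsilon^2\ge\kappa/2$. Hence
$$\sigma\ge1/2,\qquad\sigma^2\le1.2/\bar\varepsilon^2,\qquad\sigma^2/k\le2.4/\kappa. \tag{2}$$

A *query* is a set of at most $k$ arms of $A_t$. For each queried arm $i$, independently given $X_t$, the user reports
$$Y_t^{(i)}=\begin{cases}\frac12+\sigma&\text{with probability }\frac12\big(1+\rho(2X_t^{(i)}-1)\big),\\[2pt] \frac12-\sigma&\text{otherwise.}\end{cases}$$
Each report has likelihood ratios at most $\frac{1+\rho}{1-\rho}=e^{\varepsilon/k}$, so the message is $\varepsilon$-private.

Given the past and the query, $Y_t^{(i)}$ has a fixed two-point law with mean $\mu^{(i)}$, which is $\sigma$-subgaussian. The successive reports on one arm are therefore i.i.d., and we extend them to an infinite sequence. Let $\bar Y_{i,n}$ be the average of the first $n$ reports on arm $i$.

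Let $n_t^{(i)}$ be the number of reports on arm $i$ before stage $t$. The estimate $\hat\mu_t^{(i)}$ is the projection of their average onto $[0,1]$, or $1/2$ if there are none. Let $K_t(A)$ be the set of the $\min(k,|A|)$ arms of $A$ with the fewest reports, with ties broken by index.

**Algorithm 1 (RR-UCB).** Let $f(t)=\log(3mt^3)+m/k$. At stage $t$:

1. Play $A_t\in\arg\max_{A\in\mathcal A}\ r(A,\hat\mu_t)+E_t(A)$, where
$$E_t(A)=4B\sigma\sqrt{\frac{mf(t)}k}\sum_{i\in K_t(A)}\frac1{\sqrt{n_t^{(i)}\vee1}}.$$
2. With probability $1/2$, query $K_t(A_t)$. Otherwise query a uniformly random subset of $A_t$ of the same size.
3. Update the counts and the estimates.

**Theorem 2.** *RR-UCB is $\varepsilon$-private. For every problem satisfying (1) and every $T\ge1$,*
$$\mathbb E R_T\le400B^2\sigma^2mf(T)\sum_{i\in[d]}\frac1{\Delta_{i,\min}}+2\Delta_{\max}.$$
*Moreover, $\sigma^2f(T)\le1.2\log(3mT^3)/\bar\varepsilon^2+2.4\,m/\kappa$.*

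The coefficient of $\log T$ is linear in $m$, which disproves the conjecture of [5]. For $\varepsilon\ge1$ it has the same order as without privacy. The theorem does not require $r$ to be monotone.

**Corollary 1.** *Let $d\ge3m$, $0<\Delta\le cm$ and $T\ge m\vee T_0^2$. On the hardest action set, the optimal worst-case regret over linear problems with positive gaps at least $\Delta$ is, up to universal constants,*
$$\frac{dm}\Delta\Big(\frac{\log T}{\min(\varepsilon^2,1)}+\frac m{\min(\varepsilon^2,\varepsilon,m)}\Big).$$

*Proof.* Combine Theorems 1(b) and 2, using $\log(3mT^3)\le5\log T$ and $\Delta_{\max}\le m\le dm/\Delta$. ∎

### 3.2 Comparison with other algorithms

The algorithms of [5] add a separate confidence width to each arm, so all $m$ arms pay for the confidence level $\log T$. Theorem 2 replaces their product $m\log T$ by the sum $m+\log T$. For $\varepsilon\le1$ and $T\ge m$, this is a gain of order $\min(m,\log T)$. Querying the least observed arm is an idea of [5], who used it in the $\ell_\infty$ case.

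Wang et al. [15] study Gaussian noise under the weaker requirement of approximate privacy. Their semi-bandit bound assumes $\ell_\infty$ smoothness, and is cubic in $m$ when applied under (1).

Confidence bounds for whole actions appear in ESCB [6] and OLS-UCB [7]. Liu et al. [14] use a bound that involves the least observed arm. We follow [7] in applying the method of mixtures [1] with a regularizer matched to the counts. Their peeling treats all $m$ counts and costs $m\log\log t$. Our exploration term needs only one count to be peeled, and its form also avoids their factor $\log^2m$.

The maximization in step 1 can be hard in general. For linear problems with $\varepsilon<2$ we have $k=1$, so $E_t(A)=\max_{i\in A}b_i$ for some numbers $b_i\ge0$. Step 1 then reduces to $d$ linear optimizations over $\mathcal A$, the $i$-th with $b_i$ added to the weight of arm $i$. Section 4 treats general oracles.

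### 3.3 Regret decomposition

Let $e_t^{(i)}=|\hat\mu_t^{(i)}-\mu^{(i)}|$ and $h=4B\sigma\sqrt{mf(T)/k}$. Define the event that optimism fails,
$$\mathbb G_t=\{r(A^*,\mu)>r(A^*,\hat\mu_t)+E_t(A^*)\},$$
and the quantities
$$H_t=2B\sum_{i\in A_t}\Big(e_t^{(i)}-\frac{\Delta_{i,\min}}{4Bm}\Big)_+,\qquad V_t=2\sum_{i\in K_t(A_t)}\Big(\frac h{\sqrt{n_t^{(i)}\vee1}}-\frac{\Delta_{i,\min}}{4k}\Big)_+.$$
Subtracting a share of the gap from each arm is the amortization device of [16].

**Lemma 1.** *For $t\le T$, $\ \Delta_t\le H_t+\Delta_{\max}\mathbb I\{\mathbb G_t\}+V_t$.*

*Proof.* Suppose that $\Delta_t>0$ and that $\mathbb G_t$ does not hold. The choice of $A_t$ and (1) give $\Delta_t\le B\sum_{i\in A_t}e_t^{(i)}+E_t(A_t)$. Double this inequality and subtract $\Delta_t$:
$$\Delta_t\le2\Big(B\sum_{i\in A_t}e_t^{(i)}-\frac{\Delta_t}4\Big)+2\Big(E_t(A_t)-\frac{\Delta_t}4\Big).$$
Now use $|A_t|\le m$, $|K_t(A_t)|\le k$, $f(t)\le f(T)$, and $\Delta_t\ge\Delta_{i,\min}$ for $i\in A_t$. ∎

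Each term is controlled by a different feature of the algorithm.

- The uniform queries bound the sum of the $H_t$ independently of $T$.
- The limit of $k$ reports per user makes $\mathbb G_t$ rare.
- The queries of $K_t(A_t)$ control the variance term $V_t$.

We will use the following *counting argument*. Suppose that a non-negative cost is charged to arm $i$ at some stages, and that it is determined before the query is drawn. Suppose also that $i$ is queried with probability at least $p$ at those stages. Then the expected total cost is at most $1/p$ times the expected cost over the stages at which $i$ is queried. Over the latter stages, $n_t^{(i)}$ takes each value at most once.

### 3.4 Expected regret from $H_t$

**Lemma 2.** $\displaystyle\mathbb E\sum_{t\le T}H_t\le\frac{80B^2\sigma^2m^2}k\sum_i\frac1{\Delta_{i,\min}}$.

*Proof.* For $u>0$, Hoeffding's inequality gives
$$\sum_{n\ge1}\mathbb E\big(|\bar Y_{i,n}-\mu^{(i)}|-u\big)_+\le\int_u^\infty\sum_{n\ge1}2e^{-nv^2/(2\sigma^2)}\,dv\le\int_u^\infty\frac{4\sigma^2}{v^2}\,dv=\frac{4\sigma^2}u. \tag{3}$$
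The count $n=0$ contributes at most $(\frac12-u)_+\le\frac1{16u}\le\sigma^2/u$.

Each arm of $A_t$ is queried with probability at least $k/(2m)$. By the counting argument, arm $i$ contributes at most $2B\cdot\frac{2m}k\cdot\frac{5\sigma^2}u$, with $u=\Delta_{i,\min}/(4Bm)$. ∎

### 3.5 Expected regret from $\mathbb G_t$

We multiply one mixture supermartingale per arm, as in [11]. Reports from the same user may be dependent. We handle this by raising the product to the power $1/k$, a sequential form of Finner's inequality [9].

**Lemma 3.** $\mathbb P(\mathbb G_t)\le1/t^2$.

*Proof.* Write $x=\log(3mt^3)$, $n_i=n_t^{(i)}$ and $K=K_t(A^*)$.

*Arms in $K$.* Apply Hoeffding's inequality with a union bound over arms and counts. With probability at least $1-2mte^{-x}$,
$$e_t^{(i)}\le\sigma\sqrt{2x/(n_i\vee1)}\qquad\text{for all }i\in A^*. \tag{4}$$
When $n_i=0$, this holds because $e_t^{(i)}\le1/2\le\sigma$.

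*A joint bound.* Fix $n\in[t]$. Let $S_s^{(i)}$ be the sum of the centered reports on arm $i$ before stage $s$. For each real $\lambda$, the process $\exp(\lambda S_s^{(i)}-\lambda^2\sigma^2n_s^{(i)}/2)$ is a supermartingale. This remains true when we condition on the next query. Integrating $\lambda$ against $\mathcal N(0,1/(\sigma^2n))$ shows that the same holds for
$$M_s^{(i)}=\sqrt{\frac n{n+n_s^{(i)}}}\exp\Big(\frac{(S_s^{(i)})^2}{2\sigma^2(n+n_s^{(i)})}\Big).$$

Put
$$\Pi_s=\prod_{i\in A^*}\Big(\frac{1+M_s^{(i)}}2\Big)^{1/k},\qquad \zeta_i=\frac{1+M_{s+1}^{(i)}}{1+M_s^{(i)}}.$$
Condition on the past and on the query at stage $s$, and let $C$ be the set of queried arms of $A^*$. Then $|C|\le k$, each $\zeta_i$ has conditional mean at most $1$, and $\zeta_i=1$ outside $C$. The inequality of arithmetic and geometric means gives
$$\frac{\Pi_{s+1}}{\Pi_s}=\prod_{i\in C}\zeta_i^{1/k}\le\frac{k-|C|+\sum_{i\in C}\zeta_i}k.$$
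Thus $\mathbb E\Pi_t\le\Pi_1=1$. By Markov's inequality and a union bound, with probability at least $1-te^{-x}$, every choice of $n\in[t]$ satisfies
$$\sum_{i\in A^*}\ell_i\le kx+m\log2,\qquad\text{where }\ell_i=\log(1+M_t^{(i)})\ge0. \tag{5}$$

*Arms outside $K$.* If there are any, then $|K|=k$. Use (5) with $n=\max_{i\in K}(n_i\vee1)$. An arm $i\in A^*\setminus K$ has either $n_i\ge n$, or $n_i=0$ and $n=1$. In the first case, $\log M_t^{(i)}\le\ell_i$ gives
$$(e_t^{(i)})^2\le\frac{\sigma^2(n+n_i)}{n_i^2}\Big(2\ell_i+\log\big(1+\tfrac{n_i}n\big)\Big)\le\frac{2\sigma^2}{n_i}\Big(2\ell_i+\frac{n_i}n\Big)\le\frac{2\sigma^2}n(2\ell_i+1).$$
In the second case, the final bound follows from $e_t^{(i)}\le\sigma$.

By (5), these squared errors sum to at most $5\sigma^2kf(t)/n$. The Cauchy–Schwarz inequality then gives
$$\sum_{i\in A^*\setminus K}e_t^{(i)}\le\sigma\sqrt{\frac{5mf(t)}k}\cdot\frac k{\sqrt n}\le\sigma\sqrt{\frac{5mf(t)}k}\sum_{i\in K}\frac1{\sqrt{n_i\vee1}}.$$

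Add (4) for the arms in $K$. Since $x\le mf(t)/k$ and $\sqrt2+\sqrt5\le4$, we obtain $B\sum_{i\in A^*}e_t^{(i)}\le E_t(A^*)$. By (1), this excludes $\mathbb G_t$. The total failure probability is at most $(2m+1)te^{-x}\le1/t^2$. ∎

### 3.6 Bounding the variance term

**Lemma 4.** $\displaystyle\mathbb E\sum_{t\le T}V_t\le320B^2\sigma^2mf(T)\sum_i\frac1{\Delta_{i,\min}}$.

*Proof.* For $u>0$,
$$\sum_{n\ge0}\Big(\frac h{\sqrt{n\vee1}}-u\Big)_+\le\frac{h^2}{4u}+\int_0^{h^2/u^2}\Big(\frac h{\sqrt y}-u\Big)dy=\frac{5h^2}{4u}.$$
Each arm of $K_t(A_t)$ is queried with probability at least $1/2$. Take $u=\Delta_{i,\min}/(4k)$. By the counting argument, arm $i$ contributes at most $20kh^2/\Delta_{i,\min}$. ∎

Theorem 2 follows from Lemmas 1 to 4, together with $m/k\le f(T)$, $\sum_tt^{-2}\le2$ and (2).

## 4 Algorithms that use an oracle

The setting of [5] allows for reward functions that can only be maximized approximately. There, $r(A,\cdot)$ is non-decreasing in each coordinate, and we take it to be non-negative. On input $\vartheta\in[0,1]^d$, an *$(\alpha,\beta)$-oracle* returns an action $A$ that satisfies $r(A,\vartheta)\ge\alpha\max_{A'}r(A',\vartheta)$ with probability at least $\beta$.

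Define the gaps $\Delta_A^\alpha=(\alpha r(A^*,\mu)-r(A,\mu))_+$, and define $\Delta^\alpha_{i,\min}$, $\Delta^\alpha_{\max}$ and $R_T^\alpha$ from them as before. Then $\mathbb ER_T^\alpha$ bounds the approximation regret of [5]. We show that the conjectured factor is absent here too, provided that $r$ can be evaluated.

The next algorithm searches the confidence region at random. It combines inflated random perturbations [18], the best of several samples [3], and infrequent updates [1].

It uses the reports of Section 3.1 with $k=1$, so that $\sigma=1/(2\tanh(\varepsilon/2))$ and $\sigma^2\le1.2/\bar\varepsilon^2$. Let $J=1+\lfloor\log_2T\rfloor$ and $a=\log(2dJ)$. Let $\tilde n_t^{(i)}$ be the largest power of two not exceeding $n_t^{(i)}$, or $0$ if $n_t^{(i)}=0$. An *epoch* is a maximal run of stages over which the vector $\tilde n_t$ is constant.

**Algorithm 2.** At stage $t$:

1. For each arm, draw an independent standard exponential variable $\xi_t^{(i)}$. With $n=\tilde n_t^{(i)}$, let $\vartheta_t^{(i)}$ be the projection onto $[0,1]$ of $\bar Y_{i,n}+2\sigma\sqrt{(a+\xi_t^{(i)})/n}$. If $n=0$, let $\vartheta_t^{(i)}=1$.
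2. Call the oracle on $\vartheta_t$. Give its output $A_t'$ the score $r(A_t',\vartheta_t)$.
3. Play the output with the highest score so far in the current epoch, and query its arm with the fewest reports.

**Theorem 3.** *Algorithm 2 is $\varepsilon$-private, and*
$$\mathbb ER_T^\alpha\le32B^2\sigma^2m\,(2\log T+3ma+3)\sum_i\frac1{\Delta^\alpha_{i,\min}}+\Big(d+\frac{2+2dJ(1-\beta)}\beta\Big)\Delta^\alpha_{\max}.$$

If $\beta<1$, one can keep the best of $\lceil a/\beta\rceil$ calls in step 2. This lowers the last term to $(d+6)\Delta^\alpha_{\max}$.

Since $m\log J\le J+m\log m$, the main term is of order
$$\frac{B^2dm\,(\log T+m\log(2d))}{\bar\varepsilon^2\Delta}$$
when the positive gaps are at least $\Delta$. For $\varepsilon\le1$, this exceeds the rate of Corollary 1 only by a logarithm in the term that does not grow with $T$.

Finally, uniform queries combined with the MOSS index [4] match Theorem 1(a). The index was used for non-private semi-bandits in [17].

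**Theorem 4.** *For linear problems and known $T$, there is an $\varepsilon$-private algorithm that solves one linear optimization per stage and has $\mathbb ER_T\le\min\{mT,\,31m\sqrt{dT/\kappa}\}$. Hence, for $d\ge3m$, the minimax regret on the hardest action set is of order $\min\{mT,\,m\sqrt{dT/\kappa}\}$.*

Both theorems are proved in Appendix B.2.

## 5 Conclusion

For $\varepsilon\le1$, local privacy multiplies the worst-case coefficient of $\log T$ by a factor of order $1/\varepsilon^2$, whatever the size of the actions. It multiplies the non-private minimax rate $\sqrt{dmT}$ by a factor of order $\sqrt m/\varepsilon$, until the regret becomes linear. The conjectured dependence on $m^2$ does occur, but only in an additive term.

Two questions remain. We do not know whether an approximation oracle suffices to reach the exact additive term $dm^2/(\kappa\Delta)$. We also do not know the best private rate when the outcomes themselves have a known covariance matrix, as in [7].

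## References

[1] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[2] J. Acharya, C. Canonne, Z. Sun and H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. NeurIPS, 2023.

[3] S. Agrawal and R. Jia. Optimistic posterior sampling for reinforcement learning: worst-case regret bounds. NeurIPS, 2017.

[4] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[5] X. Chen, K. Zheng, Z. Zhou, Y. Yang, W. Chen and L. Wang. (Locally) differentially private combinatorial semi-bandits. ICML, 2020. arXiv:2006.00706.

[6] R. Combes, M. S. Talebi, A. Proutiere and M. Lelarge. Combinatorial bandits revisited. NeurIPS, 2015.

[7] R. Degenne and V. Perchet. Combinatorial semi-bandit with known covariance. NeurIPS, 2016. arXiv:1612.01859.

[8] J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT, 2019.

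[9] H. Finner. A generalization of Hölder's inequality and some probability inequalities. Annals of Probability, 1992.

[10] P. Kairouz, S. Oh and P. Viswanath. Extremal mechanisms for local differential privacy. JMLR, 2016.

[11] E. Kaufmann and W. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. JMLR, 2021.

[12] B. Kveton, Z. Wen, A. Ashkan and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. AISTATS, 2015.

[13] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[14] X. Liu, J. Zuo, S. Wang, C. Joe-Wong, J. C. S. Lui and W. Chen. Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms. NeurIPS, 2022.

[15] K. Wang, J. Dong, B. Wang, S. Li and S. Shao. Cascading bandit under differential privacy. arXiv:2105.11126, 2021.

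[16] Q. Wang and W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. NeurIPS, 2017.

[17] Z. Ye, R. Wang, X. Liu and S. Li. Near-optimal regret for efficient stochastic combinatorial semi-bandits. Preprint, 2025.

[18] R. Zhang and R. Combes. Thompson sampling for combinatorial bandits: polynomial regret and mismatched sampling paradox. NeurIPS, 2024.

## A The information in a private message

Bounds of the following kind are standard in private estimation [2, 8].

**Lemma 5.** *Let $X\in\{0,1\}^p$ have independent coordinates, and let $Z$ be its image under an $\varepsilon$-private channel. Let $I_g$ be the mutual information between $X^{(g)}$ and $Z$.*

*(i) $\sum_gI_g\le\min(\varepsilon^2,\varepsilon,p)$.*

*(ii) Suppose that $X^{(g)}$ has mean $1/2$. Let $P$ be the law of $Z$, and let $P'$ be its law when this mean is raised by $\delta\le1/4$. Then $\mathrm{KL}(P\|P')\le8\delta^2I_g$.*

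*Proof.* (i) Independence gives $\sum_gI_g\le I(X;Z)\le p$. By convexity, $I(X;Z)$ is at most the largest divergence between two output densities $q,q'$ of the channel. That divergence is at most $\varepsilon$. It is also at most
$$\int(q-q')\log\frac q{q'}\le\int\frac{q+q'}2\log^2\frac q{q'}\le\varepsilon^2.$$

(ii) Let $u=\mathbb E[2X^{(g)}-1\mid Z]$. Then $dP'/dP=1+2\delta u$ and $\mathbb Eu=0$. Since $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$, we have $\mathrm{KL}(P\|P')\le4\delta^2\mathbb Eu^2$. Pinsker's inequality gives $I_g\ge\mathbb Eu^2/2$. ∎

## B Missing proofs

### B.1 Lower bound

Let $L=\lfloor d/m\rfloor-1$. Since $d\ge3m$, we have $L\ge2$ and $d/2\le mL\le d$. Our constructions use $m(L+1)$ of the arms. A history includes the algorithm's internal randomness.

#### Parallel paths

Take disjoint actions $0,\dots,L$ of size $m$. At each stage, all arms of an action share one Bernoulli outcome. In problem $0$, its mean is $\frac12+\frac\Delta m$ for action $0$ and $\frac12$ for the others. Problem $j\in[L]$ differs only in that action $j$ has mean $\frac12+\frac{2\Delta}m$. We take $c\le1/8$.

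Let $R$ be the largest expected regret over these problems. In problem $0$, some action $j\in[L]$ is played at most $R/(L\Delta)$ times in expectation. By the chain rule and Lemma 5 with $p=1$, the divergence from the law of the history in problem $0$ to its law in problem $j$ is at most
$$\frac R{L\Delta}\cdot\frac{32\bar\varepsilon^2\Delta^2}{m^2}\le\frac{64\bar\varepsilon^2\Delta R}{dm}=:y.$$

The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$. Apply it to the event that action $0$ is played at most $T/2$ times. This gives $2R\ge T\Delta e^{-y}/4$. For $T\ge T_0^2$ it follows that
$$e^{2y}\ge ye^y\ge\frac{8T\bar\varepsilon^2\Delta^2}{dm}\ge\frac T{T_0}\ge\sqrt T,$$
and therefore
$$R\ge\frac{dm\log T}{256\,\bar\varepsilon^2\Delta}. \tag{6}$$

#### Parallel searches

Label the arms $(g,j)$, with $g\in[m]$ and $j\in\{0,\dots,L\}$. A word in $\Theta=\{0,\dots,L\}^m$ specifies an action, with one arm in each group $g$.

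A word $\theta$ also specifies a problem $P_\theta$ with independent Bernoulli arms. Arm $(g,\theta_g)$ has mean $\frac12+\delta$ if $\theta_g\ne0$, where $\delta\le1/4$. All other arms have mean $\frac12$.

Draw $\theta$ from the product prior $\pi$ under which each symbol is $0$ with probability $1/2$ and is otherwise uniform on $[L]$. Write $\theta_{-g}$ for the symbols other than $\theta_g$.

**Lemma 6.** *Run an $\varepsilon$-private algorithm with actions in $\Theta$ for $n$ stages. For each $g$, let $D_g\subset[L]$ be a function of the history and of $\theta_{-g}$, with $|D_g|\le qL$. Then*
$$\frac1m\sum_g\mathbb P(\theta_g\in D_g\mid\theta_g\ne0)\le q+\delta\sqrt{\frac{8\kappa n}{mL}}.$$

*Proof.* Fix $\theta$ and the past up to the choice of $(A_t,Q_t)$. Let $I_{t,g}$ be the mutual information between the outcome in group $g$ and the message at stage $t$. Lemma 5(i) gives $\sum_gI_{t,g}\le\kappa$.

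Now fix $g$ and $\theta_{-g}$, and let $P_j$ be the law of the history when $\theta_g=j$. The problems with $\theta_g=0$ and $\theta_g=j\in[L]$ differ only in arm $(g,j)$. The chain rule and Lemma 5(ii) give
$$\frac1L\sum_{j=1}^L\mathrm{KL}(P_0\|P_j)\le\frac{8\delta^2}L\sum_{t\le n}\mathbb E[I_{t,g}\mid\theta_{-g},\theta_g=0].$$
Because $\mathbb P(\theta_g=0)=1/2$, we have $\mathbb E[I_{t,g}\mid\theta_g=0]\le2\mathbb EI_{t,g}$. So the average of the left side over $g$ and $\theta_{-g}$ is at most $16\delta^2\kappa n/(mL)$.

By Pinsker's inequality,
$$P_j(j\in D_g)\le P_0(j\in D_g)+\sqrt{\mathrm{KL}(P_0\|P_j)/2}.$$
The first term on the right averages to at most $q$ over $j\in[L]$. Jensen's inequality finishes the proof. ∎

*Proof of Theorem 1(a).* Take $\mathcal A=\Theta$ and $\delta=\frac14\min\{1,\sqrt{mL/(8\kappa T)}\}$. For a stage $t\le T$, let $D_g$ consist of the symbol played in group $g$ if it is non-zero, and be empty otherwise.

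Lemma 6 with $q=1/2$ and $n=T$ bounds the average success probability by $3/4$. Hence $\mathbb E\Delta_t\ge\delta m/8$ under the prior. Sum over $t$ and use $mL\ge d/2$. ∎

#### Separating the gaps

**Lemma 7.** *There are a universal integer $L_0$ and a universal $c_0\in(0,1)$ with the following property. Let $m,L\ge L_0$, $\delta\le1/4$ and*
$$n\le\min\{2^m,\ c_0mL/(\kappa\delta^2)\}.$$
*Then there is $\mathcal A\subset\Theta$ on which every $\varepsilon$-private algorithm has $\mathbb ER_n\ge nm\delta/16$, for some $P_\theta$ whose positive gaps are at least $m\delta/8$.*

*Proof.* We increase $L_0$ as needed. Put $M=L^{m/100}$ and $N=\lceil L^{m/20}\rceil$.

*Step 1: there are few possible likelihood functions.* We reduce to the extremal channels of [10]. On the finite input set $\{0,1\}^m$, the densities of an $\varepsilon$-private channel can be written as
$$q(z\mid x)=q_0(z)\big(1+(e^\varepsilon-1)p(z,x)\big),\qquad q_0(z)=\min_xq(z\mid x),\quad p(z,x)\in[0,1].$$
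Consider the channel with output $(z,v)$, where $v\in[0,1]$, and density
$$q_0(z)\big(1+(e^\varepsilon-1)\mathbb I\{v\le p(z,x)\}\big).$$
It is $\varepsilon$-private, and its first marginal is the original channel. We may thus assume that the algorithm uses these channels and ignores $v$.

The message at stage $t$ determines the set $U_t=\{x:v\le p(z,x)\}\subset\{0,1\}^m$. Up to a factor that does not depend on $\theta$, the likelihood of a history $\mathcal H$ of length $n$ is
$$\prod_{t\le n}\Big(1+(e^\varepsilon-1)\,P_\theta\big((X^{(i)})_{i\in A_t}\in U_t\big)\Big).$$

Let $\bar P$ be the law of $\mathcal H$ under the prior, and let $\Lambda_{\mathcal H}(\theta)=\frac{dP_\theta}{d\bar P}(\mathcal H)$. The function $\Lambda_{\mathcal H}$ is determined by $(A_t,U_t)_{t\le n}$. It therefore belongs to a finite family $\mathcal F$ that *does not depend on the algorithm*, and
$$\log|\mathcal F|\le2^m\big(m\log(L+1)+2^m\big). \tag{7}$$

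*Step 2: the posterior is rarely concentrated.* We claim that, under the prior, every algorithm with actions in $\Theta$ satisfies
$$\mathbb P(\Lambda_{\mathcal H}(\theta)>M)\le1/8. \tag{8}$$
Let $p_g(j)=\mathbb P(\theta_g=j\mid\theta_1,\dots,\theta_{g-1},\mathcal H)$. By Bayes' rule, $\Lambda_{\mathcal H}(\theta)=\prod_gp_g(\theta_g)/\pi_g(\theta_g)$, where $\pi_g$ is the prior law of one symbol.

Set $b=3200$, $c_0=1/(8b^2)$ and $D_g=\{j\in[L]:p_g(j)>b/L\}$. Then $|D_g|\le L/b$. Let $G$ be the number of groups with $\theta_g\in D_g$. Lemma 6 gives $\mathbb EG\le2m/b$, so $G\le m/200$ with probability at least $7/8$.

The factor for group $g$ is at most $2b$ if $\theta_g\notin D_g$, and it is always at most $2L$. So $\Lambda_{\mathcal H}(\theta)\le(2b)^mL^G$. This proves (8) once $L_0^{1/200}\ge2b$.

*Step 3: choice of the actions.* Call a word *heavy* if it has at least $m/4$ non-zero symbols. By Hoeffding's inequality, a word drawn from $\pi$ is heavy with probability at least $1-e^{-m/8}\ge7/8$. For $\Lambda\in\mathcal F$, let
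$$\varphi_\Lambda(\theta)=\Lambda(\theta)\,\mathbb I\{\Lambda(\theta)\le M,\ \theta\text{ heavy}\}\in[0,M].$$

Draw $\theta^1,\dots,\theta^N$ independently from $\pi$. We require two properties.

1. Any two of these words carry the same non-zero symbol in fewer than $m/8$ positions.
2. For every $\Lambda\in\mathcal F$, $\ \frac1N\sum_j\varphi_\Lambda(\theta^j)\ge\mathbb E_\pi\varphi_\Lambda-\frac18$.

By a union bound, the first fails with probability at most $\frac{N^2}2\,2^mL^{-m/8}\le2^{m+1}L^{-m/40}$. By Hoeffding's inequality, the second fails with probability at most $|\mathcal F|\exp(-L^{3m/100}/32)$.

In view of (7), both probabilities are below $1/2$ for all $m,L\ge L_0$ when $L_0$ is large. Fix words with both properties, and let $\mathcal A$ be the set of these words.

*Step 4: the regret.* An algorithm for $\mathcal A$ may depend on these words in any way. It still has actions in $\Theta$, so Steps 1 and 2 apply to it. Let $\mathcal J$ be the set of indices of the heavy words. Property 2 and (8) give
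$$\frac1N\sum_{j\in\mathcal J}P_{\theta^j}\big(\Lambda_{\mathcal H}(\theta^j)\le M\big)=\mathbb E_{\bar P}\,\frac1N\sum_j\varphi_{\Lambda_{\mathcal H}}(\theta^j)\ge\mathbb P\big(\Lambda_{\mathcal H}(\theta)\le M,\ \theta\text{ heavy}\big)-\frac18\ge\frac58.$$

The heavy words are distinct by property 1. Hence, for each $t\le n$,
$$\frac1N\sum_{j\in\mathcal J}P_{\theta^j}\big(A_t=\theta^j,\ \Lambda_{\mathcal H}(\theta^j)\le M\big)\le\frac MN\sum_{j\in\mathcal J}\bar P(A_t=\theta^j)\le\frac MN\le\frac18.$$

Subtract the two bounds and sum over $t$. For some $j\in\mathcal J$, the expected number of stages with $A_t\ne\theta^j$ under $P_{\theta^j}$ is at least $n/2$. By property 1, every action other than $\theta^j$ has gap at least $\delta(m/4-m/8)$ in that problem. ∎

*Proof of Theorem 1(b).* Let $m'=\min(m,\lfloor d/(L_0+1)\rfloor)$. If $m'<L_0$, then $m$ is bounded by a universal constant. Otherwise $m'\ge m/(L_0+1)$. Note also that $T\ge T_0\ge3/c^2$.

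Suppose first that $m'<L_0$ or $T>2^{m'}$. Then $\log T$ is at least a universal multiple of $m$. Since $\kappa\ge\bar\varepsilon^2$, the bound (6) already proves the claim.

In the remaining case, apply Lemma 7 with $m'$ groups and
$$L'=\lfloor d/m'\rfloor-1\ge L_0,\qquad\delta=\frac{8\Delta}{m'},\qquad n=\Big\lfloor\frac{c_0m'L'}{\kappa\delta^2}\Big\rfloor.$$
Replacing $m$ by $m'$ can only decrease $\kappa$. Since $d/2\le m'L'\le d$, we have
$$\Big\lfloor\frac{c_0T_0}{128(L_0+1)^2}\Big\rfloor\le n\le T_0\le T\le2^{m'}.$$
For $c$ small enough, $\delta\le1/4$ and $n$ is at least a universal multiple of $T_0$.

The lemma gives a problem with positive gaps at least $\Delta$ and $\mathbb ER_T\ge\mathbb ER_n\ge n\Delta/2$. This is of order $dm^2/(\kappa\Delta)$. Between this action set and the parallel paths, choose the one with the larger bound. ∎

### B.2 Upper bounds

*Proof of Theorem 3.* Each user makes one report, so the algorithm is $\varepsilon$-private. For the same reason, we may generate the reports in advance as $d$ independent i.i.d. sequences. Let
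$$w_i=\max_{n\in\{1,2,4,\dots,2^{J-1}\}}\frac{n(\bar Y_{i,n}-\mu^{(i)})^2}{4\sigma^2},\qquad W=\sum_{i\in[d]}(w_i-a)_+.$$
Hoeffding's inequality gives $\mathbb P(w_i>u)\le2Je^{-2u}$. Integrating this tail,
$$\mathbb Ee^{(w_i-a)_+}\le1+2Je^{-2a}=1+\frac1{2d^2J}.$$
By independence, $\mathbb Ee^W\le e^{1/(2dJ)}\le1+1/(dJ)$. In particular $\mathbb EW\le1$.

*Waiting for optimism.* Call stage $t$ *lucky* if $\xi_t^{(i)}\ge w_i-a$ for all $i$ and the oracle succeeds. Given the report sequences and the past, this has probability at least $\beta e^{-W}$. At a lucky stage, $\vartheta_t\ge\mu$ in every coordinate. By monotonicity, the score is then at least $\alpha r(A^*,\mu)$.

There are at most $dJ+1\le2dJ$ epochs. The expected number of stages at which the current epoch has not yet had a lucky stage is therefore at most
$$2dJ\Big(\frac{\mathbb Ee^W}\beta-1\Big)\le\frac{2+2dJ(1-\beta)}\beta.$$
There are also at most $d$ stages at which the queried arm has no earlier report. Charge $\Delta^\alpha_{\max}$ to each stage of these two kinds.

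*The other stages.* Let
$$\Xi=\max_{t\le T}\sum_i(\xi_t^{(i)}-\log d)_+,\qquad F=3ma+W+\Xi.$$
A standard exponential variable $\xi$ satisfies $\mathbb Ee^{(\xi-\log d)_+/2}=1+1/d$. Hence $\mathbb Ee^{\Xi/2}\le eT$, and $\mathbb EF\le3ma+2\log T+3$. Since $\log d\le a$, every action $A$ and every stage $s\le T$ satisfy
$$\sum_{i\in A}(w_i+a+\xi_s^{(i)})\le F.$$

Consider a remaining stage $t$ with positive gap, at which arm $j$ is queried and has $n\ge1$ earlier reports. Then $A_t=A_s'$ for a stage $s$ of the same epoch whose score is at least $\alpha r(A^*,\mu)$. Also $\tilde n_t^{(i)}\ge n/2$ for all $i\in A_t$. By (1) and the Cauchy–Schwarz inequality,
$$\Delta^\alpha_{A_t}\le r(A_t,\vartheta_s)-r(A_t,\mu)\le2B\sigma\sqrt{\frac2n}\sum_{i\in A_t}\Big(\sqrt{w_i}+\sqrt{a+\xi_s^{(i)}}\Big)\le\sqrt{\frac{C}{n}},$$
where $C=16B^2\sigma^2mF$.

Thus $n\le C/(\Delta^\alpha_{j,\min})^2$. Each value of $n$ occurs at most once for arm $j$, and $\sum_{1\le n\le y}n^{-1/2}\le2\sqrt y$. These stages therefore cost at most $2C/\Delta^\alpha_{j,\min}$ for arm $j$. Sum over $j$ and take expectations. ∎

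*Proof of Theorem 4.* Use $k$ and $\sigma$ from Section 3.1, and let $\nu=kT/d$. The bound $R_T\le mT$ always holds. It implies the theorem when $\nu\le1$, because $k\ge\kappa/2$. So assume $\nu>1$.

Give arm $i$ the index $U_{i,0}=1$ before any report. After $n\ge1$ reports, give it the index
$$U_{i,n}=\bar Y_{i,n}+2\sigma\sqrt{\frac{(\log(\nu/n))_+}n}.$$
Play the action with the largest sum of current indices $U_t^{(i)}$. Query a uniformly random subset of it of size $\min(k,|A_t|)$.

With $\eta=\sigma/\sqrt\nu$, the choice of $A_t$ gives
$$\Delta_t\le\sum_{i\in A^*}(\mu^{(i)}-U_t^{(i)})_++m\eta+\sum_{i\in A_t}(U_t^{(i)}-\mu^{(i)}-\eta)_+.$$

For averages of independent $\sigma$-subgaussian variables and $\nu>1$, Lemma 9.3 of [13] states that
$$\mathbb P\big(\exists n\ge1:U_{i,n}\le\mu^{(i)}-y\big)\le\frac{15\sigma^2}{\nu y^2}\qquad\text{for all }y>0.$$
Integrating this bound, capped at $1$, shows that the first sum has expectation at most $2\sqrt{15}\,\sigma m/\sqrt\nu$.

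For the last sum, apply the counting argument with $p=k/m$. Use (3) and $\int_0^\nu\sqrt{\log(\nu/y)/y}\,dy=\sqrt{2\pi\nu}$. Altogether,
$$\mathbb ER_T\le(2\sqrt{15}+1)\frac{\sigma mT}{\sqrt\nu}+\frac{md}k\Big(1+4\sigma\sqrt\nu+2\sigma\sqrt{2\pi\nu}\Big)\le20\,\sigma m\sqrt{\frac{dT}k}.$$
By (2), this is at most $31m\sqrt{dT/\kappa}$. ∎
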